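# Robust strategic planning for mobile medical units is $\Sigma_2^p$-complete and hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust strategic planning problem for mobile medical units (rSPMMU) asks for a cheapest way to supplement existing practices so that every realization of an uncertain patient demand can be treated. Büsing, Comis, Schmidt, and Streicher proved that the problem is strongly NP-hard and that, for budgeted uncertainty sets, the separation problem of their Benders formulation is NP-complete. In this paper, we determine the exact complexity of the budgeted problem. It is $\Sigma_2^p$-complete, and for every $\varepsilon>0$ it is $\Sigma_2^p$-hard to approximate within $|L|^{1-\varepsilon}$, where $L$ is the set of operation sites. This holds even if all demands, capacities, and costs are $0$ or $1$ and the incidence graph has maximum degree three. The exponent is optimal, as polynomially many separation calls yield an $|L|$-approximation for every instance. We further classify the planning and separation problems with unit demands for all bounds on degrees and capacities. Finally, we show that robust $q$-multiset multicover, the special case without practices, is $\Sigma_2^p$-complete for every $q\ge1$.

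*Keywords:* mobile medical units, robust optimization, budgeted uncertainty, constraint generation, polynomial hierarchy, inapproximability

## 1. Introduction

Mobile medical units (MMUs) bring primary care to communities that are poorly served by stationary practices. Their operator has to commit to sites and weekly sessions before the demand is known. Patients who book an appointment can later be directed to a nearby facility with spare capacity, whereas walk-in patients go to the nearest one.

Büsing et al. [3] model this situation as the *robust strategic planning problem for MMUs* (rSPMMU). For budgeted uncertainty sets, they give an exact formulation with exponentially many feasibility cuts and solve it by alternating between two integer programs, a master problem and a separation problem. They prove that the rSPMMU is strongly NP-hard and, by a reduction from subset sum, that the separation problem is NP-complete.

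These results say little about a planner who can solve integer programs. They are compatible with a method that always finds an optimal plan after polynomially many solver calls. Moreover, the reduction from subset sum needs exponentially large demands and a practice that every patient can reach. We therefore ask what polynomially many solver calls can achieve, and whether small numbers and small catchment areas help.

**Contribution.** Our main result (Theorem 10) is that the rSPMMU with budgeted uncertainty sets is $\Sigma_2^p$-complete and $\Sigma_2^p$-hard to approximate within $|L|^{1-\varepsilon}$. In the hard instances, all numbers except the budget are $0$ or $1$, every demand origin considers at most three facilities, and every facility is considered by at most three origins. Conversely, the ratio $|L|$ is attainable with polynomially many separation calls, also with setup costs and walk-in patients (Theorem 13). We show that the separation problem remains NP-complete under the same restrictions, and we locate the exact boundary of both hardness results in terms of degrees and capacities (Theorems 15 and 16). Without practices, the problem is still $\Sigma_2^p$-complete (Theorem 17), but an NP oracle then gives a logarithmic approximation for fixed session capacity (Theorem 18). To the best of our knowledge, neither problem was known to be hard for the second level of the polynomial hierarchy.

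**Outline.** Section 2 reviews related work and Section 3 recalls the model. In Section 4, we encode Boolean formulas by planning instances. Section 5 derives the main result and the matching upper bound. Section 6 contains the classification, Section 7 treats instances without practices, and Section 8 concludes.

## 2. Literature review

The closest work besides [3] is due to Krumke et al. [10], who introduce robust $q$-multiset multicover. They prove that it is strongly NP-hard for every fixed $q$ and that testing a given solution is coNP-complete, and they point out that this does not establish NP-completeness. The dissertations of Schmidt [17] and Streicher [20] continue the study of covering under uncertain demand.

For demands in $\{0,1\}$, the separation problem amounts to finding a short circuit in a transversal matroid. This is NP-hard by a reduction from the clique problem that is attributed to Stockmeyer; see McCormick [11] and Alexeev et al. [1, Theorem 18]. Strong NP-hardness of separation without degree bounds is therefore not new, and our Lemma 6 adapts the counting argument of that reduction.

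Poss et al. [14] classify general robust linear and integer programs. In particular, two-stage problems with integer first stage and continuous recourse are $\Sigma_2^p$-complete when the constraint matrices and the uncertainty set are arbitrary. This does not settle the rSPMMU, whose recourse is a bipartite assignment and whose uncertainty sets are boxes with one additional inequality. Rutenburg [16] proves that destroying all cliques of a given size by few vertex deletions is $\Sigma_2^p$-complete, and Grüne and Wulf [8] extend this to many interdiction problems. Our reduction lets operation sites play the role of deleted vertices.

Hardness of approximation at the second level goes back to Umans [22] and was sharpened by Ta-Shma et al. [21]. The gap in our reduction (Lemma 9) is obtained by their method, and we claim no novelty for it. As in the work of Dick and Umans [4], we measure tightness against algorithms with an NP oracle.

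## 3. Problem definition and formulation

An instance consists of operation sites $L$, practices $P$, and demand origins $V$. Sites and practices are called *facilities*. Each origin $v$ has a *consideration set* $N(v)\subseteq L\cup P$, which is ordered by distance with ties broken in a fixed way. We write $N(U)=\bigcup_{v\in U}N(v)$ for $U\subseteq V$, and $N(k)$ for the set of origins that consider facility $k$. The *incidence graph* joins each origin to the facilities it considers. For a vector $y$ and an index set $S$, let $y(S)=\sum_{i\in S}y_i$.

Site $\ell$ has setup cost $c_\ell$ and admits $b_\ell$ sessions. A session costs $\hat c$ and treats $\hat b$ patients, and practice $p$ treats $\bar b_p$ patients. All data are non-negative integers.

**Definition 1.** A *plan* is a vector $m\in\mathbb N^L$ with $m\le b$. Its *cost* is $\sum_{\ell:m_\ell>0}(c_\ell+\hat c\,m_\ell)$. It provides the capacities $\operatorname{cap}_m(\ell)=\hat b\,m_\ell$ and $\operatorname{cap}_m(p)=\bar b_p$. All practices and all sites with $m_\ell>0$ are *operating*. By $W_m(k)$ we denote the set of origins $v$ for which $k$ is the first operating facility in $N(v)$.

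The steerable demands $\xi$ and the unsteerable demands $\eta$ range over the non-empty budgeted uncertainty sets
$$
\mathcal U_1=\{\xi\in\mathbb N^V:\alpha\le\xi\le\beta,\ \xi(V)\le\Gamma_1\},\qquad
\mathcal U_2=\{\eta\in\mathbb N^V:\sigma\le\eta\le\tau,\ \eta(V)\le\Gamma_2\}.
$$

**Definition 2 (rSPMMU).** A plan $m$ is *robust feasible* if every origin considers an operating facility and, for all $(\xi,\eta)\in\mathcal U_1\times\mathcal U_2$, the $\xi_v$ patients of each origin $v$ can be distributed over $N(v)$ so that every facility $k$ receives at most $\operatorname{cap}_m(k)-\eta(W_m(k))$ of them. The rSPMMU asks for a robust feasible plan of minimum cost $\mathrm{OPT}$. Its decision version asks whether $\mathrm{OPT}\le B$ for a given $B$.

The largest steerable and unsteerable demands of a set $U\subseteq V$ are
$$
d(U)=\min\{\beta(U),\,\Gamma_1-\alpha(V\setminus U)\},\qquad
u(U)=\min\{\tau(U),\,\Gamma_2-\sigma(V\setminus U)\}.
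$$
Applying the max-flow min-cut theorem to each realization gives the following characterization.

**Theorem 3** (Büsing et al. [3, Sections 3–4 and Appendix B]). *A plan $m$ in which every origin considers an operating facility is robust feasible if and only if*
$$
u(W_m(k))\le\operatorname{cap}_m(k)\qquad\forall k\in L\cup P, \tag{1}
$$
$$
d(U)+u\Big(\bigcup_{k\in N(U)}W_m(k)\Big)\le\operatorname{cap}_m(N(U))\qquad\forall U\subseteq V. \tag{2}
$$

The *separation problem* asks whether a given plan violates one of the cuts (2). It lies in NP, and the other conditions can be checked in polynomial time. Hence one separation call decides robust feasibility, and the decision version of the rSPMMU lies in $\Sigma_2^p$.

Our lower bounds use only a small part of the model.

**Definition 4.** A *unit instance* satisfies $\alpha_v=\sigma_v=\tau_v=0$ and $\beta_v=1$ for all $v\in V$, $c_\ell=0$ and $b_\ell=1$ for all $\ell\in L$, $\hat b=\hat c=1$, and $\Gamma:=\Gamma_1\ge1$. For positive integers $s,t,\kappa$, it has *type* $(s,t,\kappa)$ if
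$$
|N(v)|\le s\ \ \forall v\in V,\qquad |N(k)|\le t\ \ \forall k\in L\cup P,\qquad \bar b_p\le\kappa\ \ \forall p\in P.
$$

In a unit instance, a plan is a set $X\subseteq L$ and costs $|X|$. A set of origins can be *served* if its members can be assigned to considered facilities within the capacities $\operatorname{cap}_X$. The plan is robust feasible if and only if every set of at most $\Gamma$ origins can be served. By Hall's theorem, this holds if and only if there is no *violator*, that is, no $U\subseteq V$ with
$$
\operatorname{cap}_X(N(U))<|U|\le\Gamma .
$$
As $d(U)=\min\{|U|,\Gamma\}$, the separation problem asks precisely whether a violator exists.

## 4. Encoding of Boolean formulas

In this section, we show that unit instances can express the following general covering condition, without any additional sites.

**Definition 5.** Let $\psi$ be a formula in conjunctive normal form (CNF) that has a variable $x_\ell$ for each element $\ell$ of a set $L$, and possibly further variables. A set $X\subseteq L$ *blocks* $\psi$ if no satisfying assignment of $\psi$ has $x_\ell=1$ for all $\ell\in X$.

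We first disregard degrees and capacities. The idea is to let each satisfying assignment overload the practices by exactly one patient.

**Lemma 6.** *Given $\psi$ and $L$, one can construct in polynomial time a unit instance with site set $L$ such that*

1. *a plan $X$ is robust feasible if and only if it blocks $\psi$,*
2. *every set of fewer than $\Gamma$ origins can be served by the practices alone, and*
3. *all consideration sets have size at most two, all practices have the same capacity $\bar b\le\Gamma$, and $\Gamma$ is polynomially bounded.*

*Proof.* Add the clause $(x_\ell\vee\neg x_\ell)$ for each $\ell\in L$. Then add one or two unit clauses in new variables so that the number $\omega$ of clauses is odd. Let $H$ be the graph whose vertices are the occurrences of literals, where two occurrences are adjacent if they lie in different clauses and are not complementary. Let $p_\ell$ be the occurrence of $\neg x_\ell$ in the clause added for $\ell$, and let $p_0$ be the vertex of one of the new unit clauses.

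An $\omega$-clique of $H$ is a consistent choice of one literal from each clause. Thus every $\omega$-clique contains $p_0$, and it avoids $p_\ell$ only by choosing the literal $x_\ell$. Consequently,
$$
X\text{ blocks }\psi\iff\text{every $\omega$-clique of $H$ contains some }p_\ell\text{ with }\ell\in X. \tag{3}
$$

The practices are the vertices of $H$, each with capacity $\bar b=(\omega+1)/2$. We create the following origins:

- one for each edge of $H$, which considers the two end vertices;
- one for each vertex $p$, which considers $p$ and, if $p=p_\ell$, also the site $\ell$;
- one further origin, which considers only $p_0$.

We set $\Gamma=\omega(\omega+1)/2+1$, so that statement 3 holds.

For an $\omega$-clique $S$, let $U_S$ be the set of origins whose considered practices all lie in $S$. Since $p_0\in S$, we have $|U_S|=\binom\omega2+\omega+1=\Gamma$, while
$$
\operatorname{cap}_X(N(U_S))=\Gamma-1+|\{\ell\in X:p_\ell\in S\}|. \tag{4}
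$$

We claim that every violator $U$ of any plan is one of the sets $U_S$. Let $S=N(U)\cap P$. This set is non-empty because every origin considers a practice. From $\bar b\,|S|\le|U|-1\le\Gamma-1=\bar b\,\omega$ we get $|S|\le\omega$. Counting the origins whose practices lie in $S$ gives
$$
\frac{|S|(\omega+1)}2+1\le|U|\le\binom{|S|}2+|S|+1=\frac{|S|(|S|+1)}2+1 .
$$
Hence $|S|=\omega$ and both inequalities are tight. This means that $S$ is a clique and $U=U_S$, as claimed.

Statement 1 now follows from (3) and (4). For $X=\emptyset$, the claim shows that there is no violator with fewer than $\Gamma$ origins, which gives statement 2 by Hall's theorem. $\square$

Next, we reduce degrees and capacities. Splitting vertices into paths is a familiar device in matching theory, but it changes the sizes of violators unevenly. To preserve the meaning of the budget, we replace all origins by large trees of the same size.

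**Lemma 7.** *Given a unit instance, one can construct in polynomial time unit instances of types $(3,3,1)$ and $(2,3,2)$ with the same sites and the same robust feasible plans. In both, every site is considered by at most one origin.*

*Proof.* Replacing each practice $p$ by $\min\{\bar b_p,|V|\}$ copies, we may assume that all practices have capacity one. Let $D=\sum_{v\in V}|N(v)|$ and $M=2D+2$.

*Facilities.* Let $k$ be a facility with $N(k)=\{v^1,\dots,v^j\}$. Put $k_0=k$ and add practices $k_1,\dots,k_j$ of capacity one. For $i=1,\dots,j$, add an origin that considers $k_{i-1}$ and $k_i$. We call these origins the *links* of $k$, and we call $k_i$ the *port* of $k$ for $v^i$. There are $D$ links in total.

Fix a plan $X$. The facilities $k_0,\dots,k_j$ have total capacity $j+\operatorname{cap}_X(k)$, so serving all links of $k$ leaves at most $\operatorname{cap}_X(k)$ ports free. On the other hand, the links can always be served by the ports. If $\operatorname{cap}_X(k)=1$, they can be served so that any one prescribed port stays free, by sending each link in the direction away from that port.

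*Origins.* We replace each original origin $v$ by a tree $T_v$ consisting of $M$ origins and some *private* practices. Let $e=|N(v)|$.

- For type $(3,3,1)$, take a path that alternates between $M$ origins and $M-1$ private practices of capacity one. Add the $e$ ports for $v$ to the consideration sets of $e$ different origins of the path.
- For type $(2,3,2)$, take such a path with $M-e$ origins and $M-e-1\ge e$ private practices. Raise the capacity of $e$ of these practices to two and pair them with the $e$ ports for $v$. For each pair, add to $T_v$ an origin that considers exactly this pair.

In both cases, the private practices have total capacity $M-1$, and the capacity of each is its degree minus one. They can serve all origins of $T_v$ except any prescribed one: root the tree at that origin and send every other origin to its parent.

We set the new budget to $\Gamma'=M\Gamma+D$. The two instances have the required types, and a site is considered only by its first link.

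Suppose that $X$ is robust feasible in the original instance, and let $U'$ be a set of at most $\Gamma'$ new origins. Let $U$ consist of those $v\in V$ for which $U'$ contains all origins of $T_v$. As $\Gamma'<M(\Gamma+1)$, we have $|U|\le\Gamma$, so some assignment $f$ serves $U$ in the original instance. For $v\in U$, we use the port of $f(v)$ for $v$ to serve its neighbor in $T_v$, and we serve the rest of $T_v$ privately. For $v\notin U$, we serve the members of $U'$ in $T_v$ privately. At most $\operatorname{cap}_X(k)$ ports of each facility $k$ are now occupied, so all links can be served as well.

Conversely, suppose that $X$ is robust feasible in the new instance, and let $U\subseteq V$ with $|U|\le\Gamma$. The links and the origins of the trees $T_v$ with $v\in U$ number at most $\Gamma'$, so they can be served together. Each of these trees has to use a port, say one of the facility $f(v)\in N(v)$. Since all links are served, $f$ takes each value $k$ at most $\operatorname{cap}_X(k)$ times. Thus $f$ serves $U$ in the original instance. $\square$

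The two lemmas combine to the result of this section.

**Theorem 8.** *Given $\psi$ and $L$, one can construct in polynomial time unit instances of types $(3,3,1)$ and $(2,3,2)$ with site set $L$ whose robust feasible plans are exactly the sets that block $\psi$.*

## 5. Complexity and approximability

Let $\varphi(a,z)$ be a Boolean formula. We call $a\in\{0,1\}^n$ a *solution* if $\varphi(a,z)=0$ for all $z$. Deciding whether a solution exists is $\Sigma_2^p$-complete [19]. The method of Umans [22] turns this question into a gap problem. Since we need the gap in terms of $|L|$, we give a full proof of the following version in Appendix A.

**Lemma 9.** *Fix $\varepsilon\in(0,1)$. Given $\varphi$, one can construct in polynomial time a set $L$, a CNF formula $\psi$ that is blocked by $L$, and an integer $B\ge1$ with the following properties. If $\varphi$ has a solution, then some set of size at most $B$ blocks $\psi$. Otherwise, every set that blocks $\psi$ has size greater than $|L|^{1-\varepsilon}B$.*

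Theorem 8 preserves both the set $L$ and the size of every blocking set. It therefore transfers this gap without loss.

**Theorem 10.** *The decision version of the rSPMMU with budgeted uncertainty sets is $\Sigma_2^p$-complete. For every $\varepsilon\in(0,1)$, it is $\Sigma_2^p$-hard to distinguish*
$$
\mathrm{OPT}\le B\qquad\text{from}\qquad \mathrm{OPT}>|L|^{1-\varepsilon}B .
$$
*Both statements hold for unit instances of type $(3,3,1)$, and for those of type $(2,3,2)$, in which operating all sites is robust feasible.*

*Proof.* Membership in $\Sigma_2^p$ was shown in Section 3. For hardness, apply Lemma 9 and then Theorem 8. In the resulting instance, the plan $L$ is robust feasible and $\mathrm{OPT}$ is the minimum size of a set that blocks $\psi$. $\square$

In these instances, a site can receive at most one patient. The theorem thus remains true for any values $\hat b\ge1$ and $b_\ell\ge1$.

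Mixed-integer linear programs can be solved in polynomial time with an NP oracle. This gives a limit on all methods built on such programs, regardless of the formulation or cuts they use.

**Corollary 11.** *Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an oracle for mixed-integer linear programming approximates the rSPMMU within $|L|^{1-\varepsilon}$.*

We now show that the exponent cannot be improved. The only obstacle is that robust feasibility is not monotone, because an additional site may attract more walk-in patients than it can treat. The next lemma removes this obstacle.

**Lemma 12.** *Given any instance and a plan $\bar m$, one can compute in polynomial time a plan $m^*\le\bar m$ that is robust feasible whenever some plan $m\le\bar m$ is.*

*Proof.* Start with $m^*=\bar m$. As long as some operating site $\ell$ violates (1) for $m^*$, set $m^*_\ell=0$. This takes at most $|L|$ steps.

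Let $m\le\bar m$ be robust feasible. Whenever $m\le m^*$, every facility $k$ that operates under $m$ satisfies
$$
W_{m^*}(k)\subseteq W_m(k)\qquad\text{and}\qquad\operatorname{cap}_{m^*}(k)\ge\operatorname{cap}_m(k). \tag{5}
$$
Such a facility satisfies (1) for $m^*$ and is not closed in the next step. By induction, $m\le m^*$ holds throughout. In particular, every origin considers a facility that operates under the final plan $m^*$.

Fix $(\xi,\eta)$ and distribute the steerable patients as under $m$. By (5), the facilities that operate under $m$ are not overloaded under $m^*$. All other sites receive no steerable patients, and they satisfy (1) on termination. Hence $m^*$ is robust feasible. $\square$

**Theorem 13.** *There is a polynomial-time algorithm with an oracle for the separation problem that, for every instance of the rSPMMU, either detects infeasibility or returns a robust feasible plan of cost at most $|L|\cdot\mathrm{OPT}$.*

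*Proof.* For $\theta\in\mathbb N$, let $\bar m^\theta_\ell$ be the largest $j\in\{1,\dots,b_\ell\}$ with $c_\ell+\hat c\,j\le\theta$, or $0$ if there is none. Call $\theta$ *sufficient* if some plan $m\le\bar m^\theta$ is robust feasible. This property is monotone in $\theta$. By Lemma 12 and Theorem 3, one separation call decides it and, in the positive case, yields such a plan.

The instance is feasible if and only if $\sum_{\ell}(c_\ell+\hat c\,b_\ell)$ is sufficient. In that case, bisection finds the least sufficient value $\theta^*$. An optimal plan spends at most $\mathrm{OPT}$ at each site, so $\theta^*\le\mathrm{OPT}$. The plan found for $\theta^*$ spends at most $\theta^*$ at each site. $\square$

For the cuts (2) themselves, a lower bound holds without any complexity assumption. Recall that the *restricted master problem* in [3] minimizes the cost subject to the cuts generated so far.

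**Theorem 14.** *For every $n\ge1$, there is a unit instance with $|V|=|L|=2n$ and $\mathrm{OPT}=n+1$ in which every restricted master problem with $J\ge1$ cuts has value at most $1+\log_2J$. In particular, constraint generation needs at least $2^n$ cuts.*

*Proof.* Let $\Gamma=n$, and let every origin consider a site of its own and one common practice of capacity $n-1$. The cuts with $|U|<n$ always hold. A cut with $|U|\ge n$ demands that one of the $|U|$ sites in $N(U)$ operates. Hence a plan is robust feasible if and only if it omits fewer than $n$ sites, and $\mathrm{OPT}=n+1$.

Each non-trivial cut involves at least half of the sites. In any collection of such cuts, some site therefore satisfies at least half of them. Choosing sites greedily satisfies $J$ given cuts with at most $1+\lfloor\log_2J\rfloor$ sites. $\square$

## 6. Classification of unit instances

We now show that $(3,3,1)$ and $(2,3,2)$ are exactly the minimal types for which our hardness results hold. Call a type $(s,t,\kappa)$ *hard* if it is componentwise at least one of these two, that is, if $s\ge2$, $t\ge3$, and $(s,\kappa)\ne(2,1)$. We begin by sharpening the NP-completeness theorem of [3].

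**Theorem 15.** *The separation problem for unit instances of a fixed type is NP-complete if the type is hard, and solvable in polynomial time otherwise.*

*Proof.* Apply Theorem 8 with $L=\emptyset$. The empty plan has a violator if and only if $\psi$ is satisfiable, which proves the first claim.

For the second claim, fix a plan $X$ and delete all facilities of capacity zero. If some origin is left without a facility, it forms a violator, so assume that this does not happen. An inclusion-minimal violator $U$ has two properties.

(a) The set $U\cup N(U)$ is connected in the incidence graph. Otherwise, the origins of one of its components would form a violator.

(b) Every $k\in N(U)$ satisfies $|N(k)\cap U|>\operatorname{cap}_X(k)$. Otherwise, $U\setminus N(k)$ would be a violator.

If $s=1$, then (a) implies $|N(U)|=1$. It suffices to test whether $\min\{|N(k)|,\Gamma\}>\operatorname{cap}_X(k)$ for some facility $k$.

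If $t\le2$, then (b) implies $N(k)\subseteq U$ for all $k\in N(U)$. By (a), the set $U$ consists of the origins of one component of the incidence graph, and we test all components.

If $(s,\kappa)=(2,1)$, we view the origins as the edges and loops of a multigraph $G$ on the facilities. A violator is a set of at most $\Gamma$ edges that has more edges than end vertices. By (a), a minimal violator contains a spanning tree of its end vertices and two further edges. Thus a violator exists if and only if, for some distinct edges $e$ and $f$, the graph $G-e-f$ has a tree with at most $\Gamma-2$ edges that contains all ends of $e$ and $f$. For each pair $e,f$, this is a Steiner tree problem with at most four terminals, which is solvable in polynomial time [5]. $\square$

For the planning problem, we obtain a trichotomy.

**Theorem 16.** *For unit instances of a fixed type $(s,t,\kappa)$, the decision version of the rSPMMU is*

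1. *solvable in polynomial time if $s=1$, or $t=1$, or $s=t=2$;*
2. *NP-complete if $s\ge3$ and $t=2$, or if $(s,\kappa)=(2,1)$ and $t\ge3$;*
3. *$\Sigma_2^p$-complete in all other cases.*

*Proof.* The types in statement 3 are the hard types, so this statement follows from Theorem 10. For all other types, Theorem 15 places the problem in NP.

For statement 2, it suffices to treat the types $(2,3,1)$ and $(3,2,1)$. Let $G$ be a simple graph of maximum degree three, and let $P=\emptyset$. First, take the vertices as sites, the edges as origins, and $\Gamma=1$. The robust feasible plans are the vertex covers of $G$, and finding a minimum one is NP-hard for such graphs [6].

Second, let $G$ have $3j$ vertices. Take the edges as sites, the vertices as origins, and $\Gamma=2$. A plan $X$ is robust feasible if and only if every component of $(V(G),X)$ has at least three vertices. Such a plan has at most $j$ components, so $|X|\ge2j$. Equality holds if and only if all components are paths on three vertices. Deciding whether a graph of maximum degree three can be partitioned into such paths is NP-complete [12].

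It remains to prove statement 1. If $s=1$, every site that is considered by some origin must operate, and we test this single plan. If $t=1$, the consideration sets are disjoint, and we need exactly one site for each origin that considers no practice of positive capacity.

If $s=t=2$, the components of the incidence graph are paths and cycles. By property (a) above, they can be treated separately. On a path, it suffices to impose $\operatorname{cap}_X(N(U))\ge|U|$ for all sets $U$ of at most $\Gamma$ consecutive origins. Each of these polynomially many constraints involves consecutive sites. The constraint matrix is thus totally unimodular, and linear programming solves the problem. On a cycle, either all sites operate, which is a single plan to test, or deleting a closed site leaves a path. We try all choices. $\square$

## 7. Omission of existing practices

*Robust $q$-multiset multicover* [10] is the special case with $\hat b=q$ and $\hat c=1$ that has no practices, setup costs, session bounds, or unsteerable demands. It reads
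$$
\min\big\{m(L):\ m\in\mathbb N^L,\ \ q\,m(N(U))\ge d(U)\ \ \forall U\subseteq V\big\}. \tag{6}
$$
Here every capacity can be enlarged at unit cost, and one extra unit at $p_0$ would remove all violators in Lemma 6. We prevent this by adding origins that tie up the entire cost bound.

**Theorem 17.** *For every fixed $q\ge1$, the decision version of robust $q$-multiset multicover is $\Sigma_2^p$-complete, even if $\alpha_v=0$, $\beta_v=1$, and $|N(v)|\le2$ for all $v\in V$.*

*Proof.* Membership follows by guessing $m$ and quantifying over all sets $U$. For hardness, it suffices to treat $q=1$, because replacing each origin by $q$ copies and $\Gamma$ by $q\Gamma$ turns (6) for session capacity one into an equivalent system for session capacity $q$.

Given $\varphi(a,z)$ with $a\in\{0,1\}^n$, let $L_0=\{\ell_{i,0},\ell_{i,1}:1\le i\le n\}$ and $X_a=\{\ell_{i,a_i}:1\le i\le n\}$. Using auxiliary variables, we write a CNF formula $\psi$ which states that $\varphi(a,z)=1$ and that $x_{\ell_{i,1}}=a_i$ and $x_{\ell_{i,0}}=1-a_i$ for all $i$. Then $X_a$ blocks $\psi$ if and only if $a$ is a solution. Let $\mathcal I$ be the instance that Lemma 6 yields for $\psi$ and $L_0$, with origins $V$, practices $P$, practice capacity $\bar b$, and budget $\Gamma$.

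We turn every $p\in P$ into a site and add a second site $p'$. We keep the origins $V$ and the budget $\Gamma$, and we add the following origins with demand in $\{0,1\}$:

- for each $p\in P$, exactly $\bar b$ origins with consideration set $\{p,p'\}$ and $\Gamma-\bar b$ origins with consideration set $\{p'\}$;
- for each $i$, one *choice origin* with consideration set $\{\ell_{i,0},\ell_{i,1}\}$.

The cost bound is $B=\Gamma|P|+n$.

Let $a$ be a solution. Operate $\bar b$ sessions at each $p$, $\Gamma-\bar b$ sessions at each $p'$, and one session at each site of $X_a$. This plan costs $B$. Let $U$ be a set of at most $\Gamma$ origins. If some origin in $U$ considers $\{p,p'\}$, then $N(U)$ has capacity at least $\Gamma$. If $U\subseteq V$, then $U$ can be served because $X_a$ is robust feasible in $\mathcal I$. In the remaining case $|U\cap V|<\Gamma$, so $P$ alone serves $U\cap V$ by Lemma 6. The choice origins are then served by $X_a$ and all other origins by the sites $p'$. In no case is $U$ a violator, so the plan is feasible for (6).

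Conversely, let $m$ be feasible for (6) with cost at most $B$. The added origins enforce
$$
m_p+m_{p'}\ge\Gamma,\qquad m_{\ell_{i,0}}+m_{\ell_{i,1}}\ge1,\qquad m_{p'}\ge\Gamma-\bar b .
$$
By the choice of $B$, the first two families of inequalities are tight. Hence $m_p\le\bar b$ for all $p\in P$, and the restriction of $m$ to $L_0$ is the incidence vector of some set $X_a$. Every set of at most $\Gamma$ origins in $V$ can therefore be served within the capacities that $X_a$ provides in $\mathcal I$. By Lemma 6, $a$ is a solution. $\square$

In contrast to completeness, the inapproximability in Theorem 10 does depend on the practices. This follows from randomized rounding [15].

**Theorem 18.** *With an NP oracle, an $O(q\log(2|V|))$-approximate solution to a feasible instance of (6) can be found in expected polynomial time.*

*Proof.* The oracle finds a cut that a given rational vector violates, if there is one. Thus the ellipsoid method [7] yields an optimal solution $x$ to the linear relaxation of (6). Let $\lambda=8q\lceil\log_2(8|V|)\rceil$. We round each $\lambda x_\ell$ independently to an adjacent integer $m_\ell$ with expectation $\lambda x_\ell$.

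If $m$ is infeasible, then $q\,m(N(U))<\xi(U)$ for some $\xi\in\mathcal U_1$ and $U\subseteq V$. Deleting from $U$ all origins with $\xi_v=0$ preserves this inequality. It therefore suffices to consider the cuts of non-empty sets $U$ with $d(U)\ge|U|$.

For such a set, the expectation $\mu$ of $m(N(U))$ satisfies $\mu\ge\lambda d(U)/q\ge\lambda|U|/q$. Violating the cut requires $m(N(U))<\mu/\lambda\le\mu/2$. By the Chernoff bound, this has probability at most $e^{-\mu/8}\le(8|V|)^{-|U|}$. As there are at most $|V|^j$ sets of size $j$, the vector $m$ is infeasible with probability at most $\sum_{j\ge1}8^{-j}=1/7$.

By Markov's inequality, $m(L)\le2\lambda\,x(L)$ with probability at least $1/2$. We test this bound and feasibility, and repeat the rounding until both hold. The expected number of trials is less than three. $\square$

## 8. Discussion and conclusion

We have shown that the rSPMMU with budgeted uncertainty sets is complete for the second level of the polynomial hierarchy. Unless the hierarchy collapses, the best approximation ratio attainable with polynomially many integer programs has exponent one in the number of sites. The hardness needs neither large numbers nor setup costs nor walk-in patients. As a unit instance is also a session-specific instance with a single session, the lower bounds apply to the robust session-specific problem of [3] as well.

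These are worst-case statements, and they do not contradict the short running times reported in [3]. Our incidence graphs are sparse, but they need not arise from distances in a planar road network, and we leave this geometric case open. The exponent in Theorem 10 is optimal with respect to $|L|$; we have not determined the best exponent with respect to the total input size. Finally, we do not know whether the logarithmic factor in Theorem 18 is necessary for algorithms with an NP oracle.

## Appendix A. Proof of Lemma 9

Following Umans [22], we encode each vector $a$ by a small subset of $L$ in such a way that even a much larger subset contains only few encodings. We use the code of Parvaresh and Vardy [13] and the analysis of Guruswami et al. [9].

We need two facts for a prime $\nu$. An irreducible polynomial of degree $n$ over $\mathbb F_\nu$ can be found deterministically in time polynomial in $n$ and $\nu$ [18]. The roots in $\mathbb F_{\nu^n}$ of a non-zero polynomial can be found deterministically in time polynomial in its degree, $n$, and $\nu$ [2].

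Let $r=\lceil2/\varepsilon\rceil$. By adding unused variables to $a$, we may assume that $n>(2r)^{r+1}$. Put $h=n^r$ and $K=h^r$, choose a prime $\nu$ with $rhn<\nu\le2rhn$, and set
$$
L=\mathbb F_\nu^{\,r},\qquad B=\nu .
$$
The numbers $h$, $K$, $\nu$, and $|L|$ are polynomial in $n$, and $K\le|L|$. Let $E\in\mathbb F_\nu[Y]$ be irreducible of degree $n$. For $a\in\{0,1\}^n$, define $f_a=\sum_{i=1}^na_iY^{i-1}$ and $f_{a,j}=f_a^{\,h^j}\bmod E$ for $0\le j<r$. The encoding of $a$ is
$$
C(a)=\{(f_{a,0}(y),\dots,f_{a,r-1}(y)):y\in\mathbb F_\nu\}\subseteq L,
$$
and it satisfies $|C(a)|\le B$.

We first show that, given $X\subseteq L$ with $|X|<K$, all vectors $a$ with $C(a)\subseteq X$ can be listed in polynomial time. There are $K$ monomials in $r$ variables with all exponents below $h$. Gaussian elimination thus yields a non-zero linear combination $Q$ of these monomials that vanishes on $X$. If $C(a)\subseteq X$, the polynomial $Q(f_{a,0}(Y),\dots,f_{a,r-1}(Y))$ vanishes on $\mathbb F_\nu$. Its degree is at most $r(h-1)(n-1)<\nu$, so it is the zero polynomial. Hence $f_a$, as an element of the field $\mathbb F_\nu[Y]/(E)$, is a root of
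$$
Q^*(Z)=Q\big(Z,Z^h,\dots,Z^{h^{r-1}}\big).
$$
Distinct monomials of $Q$ become distinct powers of $Z$, so $Q^*$ is non-zero and has degree less than $K$. We compute its roots and retain those of the form $f_a$ with $C(a)\subseteq X$.

Call $X\subseteq L$ *good* if $|X|\ge K$ or if $C(a)\subseteq X$ for some solution $a$. Supersets of good sets are good, and $L$ is good. A set $X$ is not good if and only if $|X|<K$ and, for each listed vector $a$, there is some $z$ with $\varphi(a,z)=1$. These assignments $z$ form a certificate that can be checked in polynomial time.

By the Cook–Levin construction, we obtain in polynomial time a CNF formula $\psi$ in the variables $(x_\ell)_{\ell\in L}$ and auxiliary variables with the following property: the incidence vector of $X$ extends to a satisfying assignment if and only if $X$ is not good. Thus $X$ blocks $\psi$ if and only if all supersets of $X$ are good, that is, if and only if $X$ is good.

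If $a$ is a solution, then $C(a)$ blocks $\psi$ and has size at most $B$. If there is no solution, every blocking set has size at least $K$. Finally, $|L|\le(2r)^rn^{r^2+r}$ and $\varepsilon\ge2/r$ give
$$
|L|^{1-\varepsilon}B\le(2r)^r\,n^{r^2-r-2}\cdot2r\,n^{r+1}=(2r)^{r+1}n^{r^2-1}<n^{r^2}=K. \qquad\square
$$
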